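# Connectivity and Degeneracy of Output-Feedback Policies via Similarity Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy search in a partially observed linear system runs over dynamic policies, whose cost is unchanged by a change of basis in their memory. We use this symmetry to answer two open questions about the landscape. The first asks when the set of full-order policies is disconnected. For stabilization, LQG and $\mathcal H_\infty$ control, we prove that a nonempty feasible or strict sublevel set has two components exactly when no policy with less memory meets the same requirement. For stabilization, this becomes an explicit test on the plant. The second is the conjecture of Tang and Zheng that degenerate $\mathcal H_\infty$ policies have measure zero. We refute it with a two-state plant, and then prove that it can only fail at the optimum: for every plant satisfying their assumptions, almost every non-optimal policy is non-degenerate.

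## 1 Introduction

Linear control is a standard test case for the theory of policy search. When the state is observed, gradient descent finds the optimal linear quadratic regulator despite non-convexity (Fazel et al., 2018). When the state is hidden, the policy needs memory and becomes a linear recurrent network. Its parameters then carry an action of the general linear group, and two basic questions about the landscape have remained open.

The first concerns connectedness. For a plant with $n$ states, Zheng, Tang and Li (2021) show that the strictly proper stabilizing policies with $n$ memory states form at most two components. There is only one if $n-1$ memory states suffice to stabilize the plant. They prove the converse for plants with a single input or a single output. To our knowledge, no exact criterion was known for general plants or for sublevel sets of the cost.

The second concerns global optimality in robust control. Tang and Zheng (2023) prove that a Clarke stationary point of the $\mathcal H_\infty$ cost is globally optimal if it is *non-degenerate*, meaning that its cost has a Lyapunov certificate with an invertible off-diagonal block. They conjecture that degenerate policies have measure zero. Zheng, Pai and Tang (2023) prove the LQG analogue and restate the $\mathcal H_\infty$ conjecture, naming the non-smoothness of the cost as the obstacle.

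Both questions depend on that off-diagonal block. Where it is invertible, it is a coordinate along the orbits of the symmetry group. We show that the policy set is disconnected exactly when the block is always invertible. The conjecture asks whether it can be made invertible almost always.

This paper contributes the following:

- Counting the components of the stabilizing set and of every strict LQG and $\mathcal H_\infty$ sublevel set at full order, and finding the homotopy type in the disconnected case.
- Classifying the plants whose stabilizing set is disconnected.
- Constructing a counterexample to the conjecture of Tang and Zheng.
- Proving the conjecture outside the set of optimal policies, with no added assumption on the plant.

## 2 Related Work

**Connectedness of policy sets.** Structured static stabilizing policies can form exponentially many components (Feng and Lavaei, 2019). For full-order dynamic policies, Zheng, Tang and Li (2021) obtain the bound of two from the change of variables of Scherer et al. (1997). Hu and Zheng (2022) extend the bound to strict sublevel sets. Our new step is the matching lower bound for any number of inputs and outputs.

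**Stationary points and degeneracy.** Controllable and observable stationary points of the LQG cost are optimal (Zheng, Tang and Li, 2021), as are all its full-order local minima (Zheng and Tang, 2026). An invertibility condition similar to non-degeneracy appears in filtering (Umenberger et al., 2022). For $\mathcal H_\infty$ control, Soleymani and Jaillet (2026) derive algorithmic guarantees from the convex lifting behind the theorem of Tang and Zheng. The evidence offered for the measure-zero conjecture has been numerical.

**Symmetry and classical tools.** Zhao et al. (2025) count the components of the minimum of a linear network by identifying it with a product of general linear groups. Section 4 applies this way of counting to pairs of policies and certificates. The link between the rank of a certificate and the order of a controller is classical (Gahinet and Apkarian, 1994; Iwasaki and Skelton, 1994), as is order reduction through observers (Luenberger, 1966). Section 5 uses the Riccati theory of Willems (1971) and Witt's extension theorem.

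## 3 Preliminaries

### 3.1 Plants and policies

The plant has state $x\in\mathbb R^n$ with $n\ge1$, control $u\in\mathbb R^m$, measurement $y\in\mathbb R^r$, disturbance $w$ and performance output $z$:
$$\dot x=Ax+B_1w+Bu,\qquad z=C_1x+D_{11}w+D_{12}u,\qquad y=Cx+D_{21}w.$$
As in Tang and Zheng (2023), we assume that $(A,B)$ and $(A,B_1)$ are controllable and that $(C,A)$ and $(C_1,A)$ are observable. We write $G_{11},G_{12},G_{21},G_{22}$ for the blocks of the transfer matrix from $(w,u)$ to $(z,y)$.

A *policy of order $q$* has memory $\xi\in\mathbb R^q$ and is given by
$$\begin{bmatrix}u\\ \dot\xi\end{bmatrix}=K\begin{bmatrix}y\\ \xi\end{bmatrix},\qquad K=\begin{bmatrix}D_K&C_K\\B_K&A_K\end{bmatrix}.$$
It is *strictly proper* if $D_K=0$ and has *full order* if $q=n$. With $\chi=(x,\xi)$, the closed loop is
$$\dot\chi=\mathcal A\chi+\mathcal Bw,\qquad z=\mathcal C\chi+\mathcal Dw,$$
with transfer matrix $T(s)$. The policy is *stabilizing* if $\mathcal A$ is Hurwitz.

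### 3.2 Certificates

Let $\mathcal P_q$ be the set of stabilizing policies of order $q$ that meet one fixed requirement from the table. By the Lyapunov and bounded real lemmas (see Scherer et al., 1997), $K\in\mathcal P_q$ if and only if $K$ obeys the restriction on $D_K$ and has a *certificate*. This is a matrix $P\succ0$ satisfying the condition in the last column.

| Problem | Requirement | Condition on $P$ |
|---|---|---|
| Stabilization | $D_K=0$ | $\mathcal A^\top P+P\mathcal A\prec0$ |
| LQG (with $D_{11}=0$) | $D_K=0$, $\lVert T\rVert_2^2<\gamma$ | $\mathcal A^\top P+P\mathcal A+\mathcal C^\top\mathcal C\prec0$, $\operatorname{tr}\mathcal B^\top P\mathcal B<\gamma$ |
| $\mathcal H_\infty$ | $\lVert T\rVert_\infty<\gamma$ | $\mathcal Q_P$ is negative definite |

Here
$$\mathcal Q_P(\chi,w)=2\chi^\top P(\mathcal A\chi+\mathcal Bw)+|\mathcal C\chi+\mathcal Dw|^2-\gamma^2|w|^2.$$
These conditions are open in $(K,P)$ and convex in $P$. We split $P$ into blocks according to $(x,\xi)$ and call $P_{12}\in\mathbb R^{n\times q}$ its *coupling block*.

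### 3.3 The similarity group

An element $g\in GL_q$ acts through the substitution $\xi\mapsto g\xi$:
$$(A_K,B_K,C_K)\mapsto(gA_Kg^{-1},gB_K,C_Kg^{-1}),\qquad (P_{12},P_{22})\mapsto(P_{12}g^{-1},g^{-\top}P_{22}g^{-1}).$$
The action preserves stability and $T$, and it maps certificates to certificates.

To *pad* a policy is to append a decoupled memory state with dynamics $\dot\xi_{q+1}=-\xi_{q+1}$. Padding maps $\mathcal P_q$ into $\mathcal P_{q+1}$.

## 4 Connected Components of the Policy Space

This section transfers the topology of the similarity group to $\mathcal P_q$. Proofs are in Appendix A.

### 4.1 Feasible and sublevel sets

Memory in the kernel of the coupling block can be deleted.

**Lemma 4.1.** *If some $K\in\mathcal P_q$ has a certificate with $\operatorname{rank}P_{12}=j$, then $\mathcal P_j\neq\emptyset$.*

For $q\geq n$, let $\mathcal Z_q$ be the set of pairs $(K,P)$ in which $P$ is a certificate for $K\in\mathcal P_q$ and $\operatorname{rank}P_{12}=n$. For $q=n$, the next statement is the known convex lifting (Scherer et al., 1997; Zheng, Tang and Li, 2021).

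**Proposition 4.2.** *Suppose $q\ge n$ and $\mathcal P_q\ne\emptyset$. Then $\mathcal Z_q$ is homotopy equivalent to the Stiefel manifold $O(q)/O(q-n)$. For $q=n$, it is equivariantly homeomorphic to the product of $GL_n$ and a convex set.*

If no reduced-order policy meets the requirement, Lemma 4.1 puts every pair in $\mathcal Z_q$. Forgetting the certificate then loses no topology, because the certificates of a policy form a convex set.

**Theorem 4.3.** *Fix any of the three requirements, and suppose $\mathcal P_n\neq\emptyset$.*

1. *The set $\mathcal P_n$ has two components if $\mathcal P_{n-1}=\emptyset$, and one otherwise.*
2. *For every $q>n$, the set $\mathcal P_q$ is connected.*
3. *If $\mathcal P_{n-1}=\emptyset$, then $\mathcal P_q$ is homotopy equivalent to $O(q)/O(q-n)$ for every $q\ge n$.*

The theorem locates the level at which the landscape splits. Let $J_q^*$ be the infimum of the LQG or $\mathcal H_\infty$ cost at order $q$. The full-order policies of cost less than $\gamma$ form two components for $J_n^*<\gamma\le J^*_{n-1}$, and one for $\gamma>J_{n-1}^*$.

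### 4.2 Plants with a disconnected stabilizing set

For stabilization, we can decide directly whether $\mathcal P_{n-1}$ is empty.

If $\operatorname{rank}B=\operatorname{rank}C=1$, we may take $u$ and $y$ to be scalars. Then $G_{22}=\beta/\alpha$, where $\alpha(s)=\det(sI-A)$ and $\beta$ is coprime to $\alpha$. For $0\le j\le 2n-1$, let $c_j$ be the coefficient of $s^{n-1}$ in the remainder of $s^j\beta^{-1}$ modulo $\alpha$.

**Theorem 4.4.** *The set of strictly proper full-order stabilizing policies is disconnected in exactly the following cases:*

1. *$\max(\operatorname{rank}B,\operatorname{rank}C)\ge2$ and $A=aI$ for some $a\ge0$.*
2. *$\operatorname{rank}B=\operatorname{rank}C=1$ and the $c_j$ are all nonnegative or all nonpositive.*

For example, the chain of integrators $1/s^n$ has $c_{n-1}=1$ and all other $c_j=0$, so its stabilizing set is disconnected for every $n$. For $n\ge2$, adding any independent sensor or actuator connects it.

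## 5 Degenerate Policies

We now consider full-order $\mathcal H_\infty$ control, with $D_K$ unrestricted. Write $J(K)=\lVert T\rVert_\infty$, and let $J^*$ be its infimum over stabilizing policies. Proofs are in Appendix B.

An *exact certificate* for $K$ is a matrix $P\succ0$ with $\mathcal Q_P\le0$ at $\gamma=J(K)$. A stabilizing policy is *non-degenerate* if it has an exact certificate with $\det P_{12}\ne0$, and *degenerate* otherwise. For $J(K)>0$, this is the definition of Tang and Zheng (2023) after rescaling $P$.

The strict certificates of Section 4 can always be perturbed to make $P_{12}$ invertible. Exact certificates cannot be perturbed freely, because a worst-case disturbance fixes $P$ on the states that it excites.

### 5.1 A counterexample to the conjecture

**Proposition 5.1.** *Consider the plant $\dot x=Ax+w_1+Bu$, $z=(x,u)$, $y=Cx+w_2$, where*
$$A=\begin{bmatrix}-2&3\\0&-2\end{bmatrix},\qquad B=\begin{bmatrix}2\\-1\end{bmatrix},\qquad C=\begin{bmatrix}1&-2\end{bmatrix}.$$
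*It satisfies the assumptions of Section 3.1 and has a nonempty open set of degenerate policies.*

The example has identity noise and cost weights, so the failure is not caused by a singular formulation. Its worst disturbance is invisible to the sensor, and the resulting output is orthogonal to everything the actuator can produce at that frequency.

### 5.2 Non-degeneracy away from the optimum

The degenerate policies constructed in Proposition 5.1 are all optimal. Up to a null set, this is the only way degeneracy occurs.

**Theorem 5.2.** *For every plant satisfying the assumptions of Section 3.1, the set of degenerate policies with $J(K)>J^*$ is semialgebraic and has Lebesgue measure zero. In particular, the conjecture of Tang and Zheng holds for every plant whose optimal policies form a null set.*

The proof has three parts. First, the gradient of $J$ is orthogonal to the orbits of $GL_n$. This identity lets us show that the worst-case disturbance is generically unique up to scale, so it fixes $P$ on a subspace of dimension at most two. Second, a dimension count shows that this disturbance generically excites both the plant and the memory in as many directions as possible. Third, Witt's theorem extends the resulting correspondence between plant and memory to an invertible coupling block.

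## 6 Discussion

The coupling block governs both questions studied here. It is invertible for every strict certificate exactly when full memory is necessary, and it is invertible for some exact certificate at almost every non-optimal policy. This has several consequences for policy search:

- A plant with two independent sensors or actuators has a connected stabilizing set unless $A$ is a nonnegative multiple of the identity. Its sublevel sets still split once the cost falls below the best reduced-order value.
- One extra memory state reconnects a split sublevel set, but no finite amount of memory makes it contractible.
- A stabilizing policy drawn from a density is almost surely either optimal or non-degenerate.

Theorem 5.2 does not rule out spurious stationary points, since an algorithm may converge to a null set. We also do not treat the topology of $\mathcal P_q$ for $q<n$, where the rank constraint on the coupling block breaks convexity.

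# Appendix

## A Proofs in Section 4

### Proof of Lemma 4.1

Choose a basis of $\mathbb R^q$ whose last $q-j$ vectors span $\ker P_{12}$ and whose first $j$ vectors are $P_{22}$-orthogonal to them. In this basis $P=\operatorname{diag}(P',P'')$, where $P'$ has size $n+j$.

Delete the last $q-j$ rows and columns of $K$ to obtain a policy $K'$ with the same $D_K$. Each quadratic form in the table for $(K',P')$ is the restriction of the form for $(K,P)$ to vectors whose deleted coordinates vanish. It is therefore negative definite. The trace in the LQG condition loses a nonnegative term. Hence $K'\in\mathcal P_j$. ∎

### Proof of Proposition 4.2

Let $\mathcal F\subset\mathcal Z_q$ consist of the pairs with $P_{12}=[I\ \ 0]$ and $P_{22}=\operatorname{diag}(Z,I_{q-n})$ for some $Z$.

Any pair in $\mathcal Z_q$ can be moved into $\mathcal F$ by a change of basis. For the last $q-n$ vectors, take a $P_{22}$-orthonormal basis of $\ker P_{12}$. For the first $n$, take the vectors in its $P_{22}$-orthogonal complement that $P_{12}$ maps to the standard basis. This basis is unique up to $O(q-n)$ and can locally be chosen continuously. Thus
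$$\mathcal Z_q\cong(GL_q\times\mathcal F)/O(q-n).\tag{1}$$
Every policy in $\mathcal P_q$ has a certificate with $\operatorname{rank}P_{12}=n$, by openness, so $\mathcal F\ne\emptyset$.

We next give coordinates in which $\mathcal F$ is convex. Put $X=P_{11}$, $Y=(X-Z^{-1})^{-1}$ and $N=I-XY=-Z^{-1}Y$. The positive definite matrices $P$ of the prescribed shape correspond bijectively to the pairs $(X,Y)$ with $\left[\begin{smallmatrix}Y&I\\I&X\end{smallmatrix}\right]\succ0$. Define
$$\hat K=\begin{bmatrix}I&0&0\\XB&I&0\\0&0&I\end{bmatrix}K\begin{bmatrix}I&CY&0\\0&N&0\\0&0&I\end{bmatrix}+\begin{bmatrix}0&0&0\\0&XAY&0\\0&0&0\end{bmatrix}.$$
The map $(K,P)\mapsto(X,Y,\hat K)$ is a homeomorphism onto its image, and the upper left block of $\hat K$ is $D_K$.

Write $\chi=(Ya+b,Na,c)$, which is an invertible substitution, and put $e=(Cb+D_{21}w,a,c)$. Then $P\chi=(a+Xb,b,c)$, the control $u$ is the first block of $\hat Ke$, and
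$$\begin{aligned}
\chi^\top P\chi&=a^\top Ya+2a^\top b+b^\top Xb+|c|^2,\\
\chi^\top P\dot\chi&=a^\top A(Ya+b)+b^\top XAb+(a+Xb)^\top B_1w+(B^\top a,b,c)^\top\hat Ke.
\end{aligned}$$
For fixed $(a,b,c,w)$, these expressions and $z$ are affine in $(X,Y,\hat K)$. So each negative definiteness condition in the table is convex. The trace condition is convex too, since
$$w^\top\mathcal B^\top P\mathcal Bw=\max_{a,b,c}\big(2\chi^\top P\mathcal Bw-\chi^\top P\chi\big)$$
is a maximum of affine functions.

The group $O(q-n)$ acts linearly in these coordinates. Averaging gives a fixed point in $\mathcal F$, and the straight-line contraction to that point is equivariant. By (1), $\mathcal Z_q$ is homotopy equivalent to $GL_q/O(q-n)$. The polar decomposition retracts this space onto $O(q)/O(q-n)$. ∎

### Proof of Theorem 4.3

The projection $\mathcal Z_q\to\mathcal P_q$ is continuous and onto. For $q>n$, the Stiefel manifold is connected, which proves part 2.

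Suppose $\mathcal P_{n-1}=\emptyset$. By padding, $\mathcal P_j=\emptyset$ for all $j<n$. By Lemma 4.1, $\mathcal Z_q$ then contains every pair of a policy and a certificate.

A certificate for $K$ also certifies all nearby policies, and the certificates of each policy form a convex set. A partition of unity therefore gives a continuous choice of certificate $P(K)$. The homotopy $(K,(1-t)P+tP(K))$ retracts $\mathcal Z_q$ onto a copy of $\mathcal P_q$. Proposition 4.2 now gives part 3. Since $O(n)$ has two components, so does $\mathcal P_n$.

Suppose instead that $\mathcal P_{n-1}\ne\emptyset$. By Proposition 4.2, $\mathcal P_n$ is the union of two connected sets that are exchanged by the reflection $\operatorname{diag}(I_{n-1},-1)$. A padded policy is fixed by this reflection, so it lies in both. Hence $\mathcal P_n$ is connected. ∎

### Proof of Theorem 4.4

The set $\mathcal P_n$ contains the observer-based policies, so it is nonempty. By Theorem 4.3, it suffices to decide when $\mathcal P_{n-1}=\emptyset$.

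**Case 1: $\max(\operatorname{rank}B,\operatorname{rank}C)\ge2$.** Suppose $A=aI$ with $a\ge0$. For any strictly proper policy of order $n-1$, there is an $x\neq0$ with $B_KCx=0$. Then $(x,0)$ is an eigenvector of $\mathcal A$ with eigenvalue $a$. So $\mathcal P_{n-1}=\emptyset$.

Now suppose $A$ is not of this form. After transposing the plant if necessary, $\operatorname{rank}C\ge2$. We find a vector $v\ne0$ with two properties:

- (a) $Fv=0$ for some $F$ with $A-BF$ Hurwitz.
- (b) $(A-LC)v=-v$ for some $L$ with $A-LC$ Hurwitz.

Given these, the observer-based policy $(A_K,B_K,C_K)=(A-BF-LC,L,-F)$ is stabilizing and satisfies $A_Kv=-v$ and $C_Kv=0$. Taking the quotient of its memory by $\mathbb Rv$ gives a policy in $\mathcal P_{n-1}$.

*Property (a) holds on a nonempty open set.* For $v'$ near $v$, replace $F$ by $F-Fv'v'^\top/|v'|^2$. This proves openness.

If $\operatorname{rank}B<n$, replace any stabilizing $F$ by $B^\dagger BF$, which has a nonzero kernel. If $\operatorname{rank}B=n$, it suffices to find a Hurwitz $H$ with $Hv=Av$ and to take $F=B^\dagger(A-H)$. When $A=aI$ with $a<0$, take $H=A$. Otherwise choose $v$ with $v$ and $Av$ independent. Set $Hv=Av$, $H(Av)=-v-2Av$, and $H=-I$ on a complement of their span.

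*Property (b) holds almost everywhere.* Let $V=\ker C$, with complexification $V_{\mathbb C}$. Suppose that
$$v\notin V\qquad\text{and}\qquad v\notin(sI-A)V_{\mathbb C}\ \text{ for all }s\in\mathbb C.\tag{2}$$
Choose $L_0$ with $L_0Cv=(A+I)v$. Then $A-L_0C$ acts on $\mathbb R^n/\mathbb Rv$, and $C$ induces an output map into $\mathbb R^r/\mathbb RCv$.

This quotient pair is observable. Indeed, an unobservable eigenvector would have a nonzero representative $x\in V_{\mathbb C}$ with $(sI-A)x\in\mathbb Cv$. By (2), $(sI-A)x=0$, which contradicts the observability of $(C,A)$. Choose a stabilizing observer gain on the quotient and lift it to $L_1$ with $L_1Cv=0$. Then $L=L_0+L_1$ satisfies (b).

It remains to show that (2) fails only on a null set. This is clear if $V=0$, so assume $V\neq0$. Real values of $s$ exclude a set of dimension at most $\dim V+1\le n-1$.

For $s=\sigma+i\omega$ with $\omega\neq0$, suppose $v=(sI-A)(x_1+ix_2)$ is real, with $x_1,x_2\in V$. Then $\omega x_1=(A-\sigma I)x_2$. So $x_2$ lies in $V_2=\{x\in V:Ax\in V\}$, and $(\sigma,\omega,x_2)$ determines $v$. Observability gives $\dim V_2\le\dim V-1\le n-3$. These vectors also form a set of dimension at most $n-1$.

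Some $v$ therefore satisfies both (a) and (b).

**Case 2: $\operatorname{rank}B=\operatorname{rank}C=1$.** The closed-loop characteristic polynomials at order $n-1$ are exactly the polynomials $\alpha\mu-\beta\nu$ with $\mu$ monic of degree $n-1$ and $\deg\nu\le n-2$. A monic polynomial $\varphi=\sum_j\varphi_js^j$ of degree $2n-1$ has this form if and only if the remainder of $\varphi\beta^{-1}$ modulo $\alpha$ has degree at most $n-2$. This is the condition $\sum_jc_j\varphi_j=0$.

The $c_j$ are not all zero, and a monic Hurwitz polynomial has positive coefficients. So if the $c_j$ are all nonnegative or all nonpositive, $\mathcal P_{n-1}=\emptyset$.

Suppose both signs occur. The Hurwitz polynomials of degree $2n-1$ with positive leading coefficient form a connected set. This set contains $(s+\varepsilon)^j(1+\varepsilon s)^{2n-1-j}$, which tends to $s^j$ as $\varepsilon\downarrow0$. Hence $\sum_jc_j\varphi_j$ takes both signs on it and vanishes somewhere. Normalizing that polynomial to be monic gives a policy in $\mathcal P_{n-1}$. ∎

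## B Proofs in Section 5

### B.1 Peaks

Fix a stabilizing full-order policy, and put $\gamma=J(K)$. A *finite peak* is a frequency $\omega\ge0$ together with a unit vector $w$ satisfying $T(i\omega)^*T(i\omega)w=\gamma^2w$. We require $w$ to be real when $\omega=0$. The policy *peaks at infinity* if $\lVert\mathcal D\rVert=\gamma$. Every policy has a peak of at least one kind.

At a finite peak, define the state, output and costate by
$$\chi=(x,\xi)=(i\omega I-\mathcal A)^{-1}\mathcal Bw,\qquad z=T(i\omega)w,\qquad \eta=(p,\pi)=(-i\omega I-\mathcal A^\top)^{-1}\mathcal C^\top z.$$
Written in blocks, with auxiliary signals $u,y,v,\lambda$, they satisfy the plant equations
$$\begin{aligned}
i\omega x&=Ax+B_1w+Bu,& -i\omega p&=A^\top p+C_1^\top z+C^\top\lambda,\\
z&=C_1x+D_{11}w+D_{12}u,&\gamma^2w&=B_1^\top p+D_{11}^\top z+D_{21}^\top\lambda,\\
y&=Cx+D_{21}w,& v&=B^\top p+D_{12}^\top z,
\end{aligned}\tag{3}$$
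and the policy equations
$$K\begin{bmatrix}y\\ \xi\end{bmatrix}=\begin{bmatrix}u\\ i\omega\xi\end{bmatrix},\qquad K^\top\begin{bmatrix}v\\ \pi\end{bmatrix}=\begin{bmatrix}\lambda\\ -i\omega\pi\end{bmatrix}.\tag{4}$$
The derivative of $\frac12|T(i\omega)w|^2$ in $\omega$ is $\operatorname{Im}\eta^*\chi$. It vanishes at a peak, so
$$\operatorname{Im}p^*x+\operatorname{Im}\pi^*\xi=0.\tag{5}$$

**Lemma B.1.** *If $P$ is symmetric and $\mathcal Q_P\le0$ at $\gamma=J(K)$, then $P\chi=\eta$ at every finite peak.*

*Proof.* The Hermitian extension of $\mathcal Q_P$ is negative semidefinite and vanishes at $(\chi,w)$. So $(\chi,w)$ lies in its kernel. The first block of the kernel equation is $i\omega P\chi+\mathcal A^\top P\chi+\mathcal C^\top z=0$. ∎

### B.2 Proof of Proposition 5.1

We have $AB=(-7,2)^\top$ and $CA=(-2,7)$. So $(A,B)$ is controllable and $(C,A)$ is observable. The other two assumptions are immediate.

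For every stabilizing policy, equations (3) and (4) hold at $\omega=0$ and $\gamma=1$ with
$$x=(2,1)^\top,\qquad p=(1,2)^\top,\qquad w=(p,0),\qquad z=(x,0),$$
and $\xi,\pi,u,y,v,\lambda$ all zero. Hence $1$ is always a singular value of $T(0)$, and $J^*\geq1$.

Let $K_0$ have $A_K=-I$ and all other blocks zero. Its transfer matrix is $\operatorname{diag}((sI-A)^{-1},0)$, whose largest singular value at $s=i\omega$ is
$$\frac{2}{\sqrt{25+4\omega^2}-3}.$$
This function decreases strictly in $|\omega|$ and has negative second derivative at $0$. The singular values at $\omega=0$ are $1$, $1/4$ and $0$.

Fix a small $\delta>0$, and take $K$ sufficiently close to $K_0$. On $|\omega|\le\delta$, the largest singular value of $T(i\omega)$ is simple, smooth, even and strictly concave. At $\omega=0$ it equals $1$, because $1$ is a singular value and the other two remain below $1/2$. On $|\omega|\ge\delta$, it is less than $1$ by uniform convergence of the transfer matrices.

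Thus $J(K)=1$, and the signals above form a peak after normalization. By Lemma B.1, every exact certificate satisfies $P(x,0)=(p,0)$. So $P_{12}^\top x=0$, and $K$ is degenerate. ∎

### B.3 A criterion for non-degeneracy

**Lemma B.2.** *Let $P_0$ be a symmetric $2n\times2n$ matrix and $S\subseteq\mathbb R^{2n}$ a subspace. For $(x,\xi)\in S$, write $(p,\pi)=P_0(x,\xi)$. Suppose the maps $(x,\xi)\mapsto(x,p)$ and $(x,\xi)\mapsto(\xi,\pi)$ are injective on $S$. Then some symmetric $P$ agrees with $P_0$ on $S$ and has $\det P_{12}\ne0$.*

*Proof.* Give $V_1=\{(x,p)\}$ and $V_2=\{(\xi,\pi)\}$ their standard symplectic forms. The graph $\hat S$ of $P_0|_S$ is isotropic in $V_1\oplus V_2$. By hypothesis, it is also the graph of an injective map from a subspace of $V_1$ into $V_2$. Isotropy says that this map reverses the sign of the form.

Witt's theorem states that an injective form-preserving map on a subspace extends to an isometry between symplectic spaces of equal dimension (Artin, 1957, Chapter III). Apply it with the form on $V_2$ negated. The graph of the extension is a Lagrangian subspace that contains $\hat S$ and is transverse to $V_1$.

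The Lagrangians containing $\hat S$ form the Lagrangian Grassmannian of $\hat S^\perp/\hat S$. This is an orbit of a unitary group, so it is a connected analytic manifold. On it, transversality to a fixed $2n$-dimensional subspace holds either nowhere or on a dense open set.

We have found a Lagrangian transverse to $V_1$, and the graph of $P_0$ is transverse to $\{x=\xi=0\}$. So one Lagrangian has both properties. The second makes it the graph of a symmetric $P$ that agrees with $P_0$ on $S$. The first says that $P_{12}^\top x=0$ implies $x=0$. ∎

**Lemma B.3.** *Let $K$ be stabilizing, with a controllable and observable closed loop and $\gamma=J(K)>\lVert\mathcal D\rVert$. Suppose the only real zeros of $t\mapsto\det(\gamma^2I-T(it)^*T(it))$ are $\pm\omega$, and that they have order exactly two. Suppose also that the peak at $\omega$ satisfies*

- *$\operatorname{Im}p^*x\ne0$, if $\omega>0$;*
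- *$(x,p)\ne0$ and $\xi\ne0$, if $\omega=0$.*

*Then $K$ is non-degenerate.*

*Proof.* Put $W=\gamma^2I-\mathcal D^\top\mathcal D\succ0$. We use the following result of Willems (1971, Theorem 5). If $(\mathcal A,\mathcal B)$ is controllable and $\gamma^2I-T^*T\succeq0$ on the imaginary axis, then the Riccati equation has a symmetric solution whose closed-loop spectrum lies in the closed left half-plane. Explicitly, there are a symmetric $P_0$ and a real $F$ such that
$$\mathcal Q_{P_0}(\chi,w)=-(w-F\chi)^\top W(w-F\chi)$$
identically, and $\mathcal A_0=\mathcal A+\mathcal BF$ has no eigenvalue with positive real part.

Evaluating this identity on sinusoidal trajectories gives $\gamma^2I-T^*T=\Phi^*W\Phi$ on the imaginary axis, where
$$\Phi(s)=I-F(sI-\mathcal A)^{-1}\mathcal B,\qquad \det\Phi(s)=\frac{\det(sI-\mathcal A_0)}{\det(sI-\mathcal A)}.$$
So the only imaginary eigenvalues of $\mathcal A_0$ are $\pm i\omega$, and they are simple. At the peak, $w=F\chi$ and $\mathcal A_0\chi=i\omega\chi$. Let $S$ be the span of $\operatorname{Re}\chi$ and $\operatorname{Im}\chi$. Then $\mathcal A_0$ induces a Hurwitz matrix on $\mathbb R^{2n}/S$.

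Let $\mathcal L$ be the space of symmetric matrices $\Delta$ that vanish on $S$. For $\Delta\in\mathcal L$ and arbitrary real $\chi',w'$,
$$\mathcal Q_{P_0+\Delta}(\chi',F\chi'+w')=2\chi'^\top\Delta(\mathcal A_0\chi'+\mathcal Bw')-w'^\top Ww'.$$
The right side depends on $\chi'$ only modulo $S$. On the quotient, it is negative definite when $\Delta$ is a small positive multiple of a strict Lyapunov matrix for $\mathcal A_0$. Hence $\mathcal Q_{P_0+\Delta}\le0$ on a nonempty open subset of $\mathcal L$. Each such $P_0+\Delta$ dominates the observability Gramian, so it is positive definite and is an exact certificate.

By Lemma B.1, $P_0\chi=\eta$. If $\omega>0$, then $\operatorname{Im}p^*x\neq0$, and (5) gives $\operatorname{Im}\pi^*\xi\ne0$. So each of $(x,p)$ and $(\xi,\pi)$ has independent real and imaginary parts. If $\omega=0$, both vectors are nonzero and $\dim S=1$.

In both cases Lemma B.2 applies. The polynomial $\Delta\mapsto\det(P_0+\Delta)_{12}$ is therefore not identically zero on $\mathcal L$, so it is nonzero somewhere in the open set above. ∎

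### B.4 Proof of Theorem 5.2

We use standard facts from real algebraic geometry (Bochnak et al., 1998). Sets defined by first-order formulas over $\mathbb R$ are semialgebraic. Such a set either contains a ball or has lower dimension, in which case its closure is null. Semialgebraic functions are analytic outside a closed null set. Dimension is at most the dimension of a projection plus the largest dimension of a fiber.

The set in the theorem is defined by a first-order formula. Suppose it has positive measure. It then contains an open ball $\Omega$ in the policy space, which has dimension $d=(m+n)(r+n)$.

By *shrinking* $\Omega$ to a smaller ball, we can avoid any semialgebraic null set and make any semialgebraic property hold everywhere or nowhere. We will reach a ball on which Lemma B.3 applies, which is a contradiction.

**Step 0: normalizations.** We may assume that $A$ is invertible. Indeed, $C$ is injective on $\ker A$, and $B$ maps onto the cokernel of $A$. So $A+BD_0C$ is invertible for suitable, arbitrarily small $D_0$. The substitution $u=u'+D_0y$ only translates $D_K$, and for small $D_0$ it preserves the assumptions on the plant.

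Put $A_D=A+BD_KC$, $B_D=B_1+BD_KD_{21}$ and $C_D=C_1+D_{12}D_KC$. After shrinking, the following hold on $\Omega$:

- $J$ is analytic, and $A_K$ has no imaginary eigenvalue.
- $(A_D,B_D)$ is controllable and $(C_D,A_D)$ is observable.
- The closed loop is controllable and observable.

Each controllability or observability condition fails on an algebraic set, so it suffices to check it at one matrix $K$. For the second item, take $D_K=0$.

For closed-loop controllability, note that $G_{21}\not\equiv0$. Take $D_K=0$, $C_K=0$, and $A_K$ diagonal with distinct entries $a_j\notin\operatorname{spec}A$. Choose these entries and the rows $b_j$ of $B_K$ so that $b_jG_{21}(a_j)\ne0$. The Hautus test then gives controllability. Observability follows by transposition.

At every finite peak of a policy in $\Omega$,
$$y\ne0\quad\text{and}\quad v\ne0.\tag{6}$$
If $y=0$, then (4) gives $\xi=0$ and $u=0$. The same $w$ then produces the same $z$ under every stabilizing policy, so $J^*\ge\gamma$. If $v=0$, then $\pi=0$ and $\lambda=0$. In that case $T(i\omega)^*z=\gamma^2w$ under every stabilizing policy, and again $J^*\ge\gamma$. Both contradict $J(K)>J^*$.

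**Step 1: the gradient.** Fix a finite peak. For any input $w'$ at its frequency, let $y(w')$ and $\xi(w')$ be the resulting signals. A first-order variation $\delta K$ gives
$$z^*\,\delta T(i\omega)\,w'=\begin{bmatrix}v\\ \pi\end{bmatrix}^*\delta K\begin{bmatrix}y(w')\\ \xi(w')\end{bmatrix}.\tag{7}$$
As a function of the policy, $\frac12|T(i\omega)w|^2$ lies below $\frac12J^2$ and touches it at $K$. So at *every* finite peak,
$$\Gamma:=\nabla\tfrac12J^2=\begin{bmatrix}\Gamma_D&\Gamma_C\\ \Gamma_B&\Gamma_A\end{bmatrix}=\operatorname{Re}\begin{bmatrix}v\\ \pi\end{bmatrix}\begin{bmatrix}y\\ \xi\end{bmatrix}^*.$$
Combining this with (4) gives
$$\Gamma_A=\operatorname{Re}\pi\xi^*,\qquad \Gamma_BB_K^\top+\Gamma_AA_K^\top=\omega\operatorname{Im}\pi\xi^*,\tag{8}$$
$$\Lambda_K(\Gamma):=-\begin{bmatrix}C_K^\top&A_K^\top\end{bmatrix}\Gamma\begin{bmatrix}B_K&A_K\end{bmatrix}^\top=\omega^2\,\Gamma_A.\tag{9}$$
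The same identities hold for the gradient of $\frac12|T(i\omega)w|^2$ at any fixed $\omega$ and $w$, since (4) does not use the singular vector equation.

**Step 2: after shrinking, $\xi\neq0$ and $\pi\neq0$ at all finite peaks.** Suppose every policy in some ball in $\Omega$ has a finite peak with $\xi=0$. Then $\Gamma_C=0$ on this ball, so $J$ does not depend on $C_K$ there.

Fix such a peak and vary $C_K$. The state $(x,0)$, the output $z$ and the cost $\gamma$ are unchanged. So $w$ remains a top singular vector, and $T(i\omega)^*z=\gamma^2w$ stays constant. By (7), $v^*\delta C_K\,\xi(w')=0$ for all $\delta C_K$ and $w'$. Since $v\ne0$, we get $\xi(w')=0$ for all $w'$.

It follows that the range of $B_D$ lies in the range of $i\omega I-A_D$. By controllability, $i\omega I-A_D$ is invertible. With $H(s)=C(sI-A_D)^{-1}B_D+D_{21}$, we have $y(w')=H(i\omega)w'$. Equations (4) and (6) give
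$$B_KH(i\omega)=0,\qquad H(i\omega)\ne0.$$

For fixed $D_K$ and $\omega$, this confines $B_K$ to a subspace of codimension at least $n$. If $n\ge2$, the union over $\omega$ is a null set. If $n=1$, the frequency $\omega=0$ contributes a null set, and for $\omega>0$ the equation reads
$$B_KCB_D+(i\omega-A_D)B_KD_{21}=0.$$
Its imaginary part gives $B_KD_{21}=0$, and then $B_KC=0$, which again defines a null set. By Fubini's theorem, the ball has measure zero, a contradiction.

Transposing the plant and policy replaces $T$ by $T^\top$ and $\xi$ by $\bar\pi/\gamma$. The same argument therefore handles $\pi$.

**Step 3: we may assume that no policy peaks at infinity and that $\Gamma_A\neq0$.** We first claim that $\Gamma_A$ cannot vanish identically on a ball of policies in $\Omega$ that all have finite peaks.

Suppose it does. Then $J$, and hence $\Gamma$, is independent of $A_K$ on that ball. Differentiating the invariance of $J$ under $GL_n$ gives
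$$M:=\Gamma_BB_K^\top=C_K^\top\Gamma_C.$$
Equation (9) becomes
$$C_K^\top\Gamma_DB_K^\top+MA_K^\top+A_K^\top M=0.$$
Replacing $A_K$ by $A_K+tI$ shows that $M=0$. Now (8) gives $\pi\xi^*=0$, where for $\omega=0$ we use that the signals are real. This contradicts Step 2 and proves the claim.

After shrinking, either no policy in $\Omega$ peaks at infinity or all do. In the second case $J=\lVert\mathcal D\rVert$, so $\Gamma_A=0$. By the claim, we may shrink until no policy has a finite peak.

In that case, exchange $x$ with $\dot x$ and $\xi$ with $\dot\xi$, and use $y+CA^{-1}Bu$ as the measurement. The new plant has the form of Section 3.1. Its state, input and output matrices are
$$A^{-1},\qquad -A^{-1}B_1,\quad -A^{-1}B,\qquad C_1A^{-1},\quad CA^{-1},$$
so it satisfies the same assumptions.

The graph of a policy undergoes a fixed invertible linear change of coordinates. Outside a proper algebraic set, the result is again the graph of a policy. This correspondence is a change of charts on a Grassmannian, and so it is a diffeomorphism between dense open sets of policies.

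The new closed loop has state matrix $\mathcal A^{-1}$ and transfer matrix $T(1/s)$. Stability and $J$ are preserved, and by continuity so is $J^*$. Exact certificates are preserved because $\chi^\top P\dot\chi$ is symmetric in $\chi$ and $\dot\chi$. We thus obtain a ball of non-optimal degenerate policies for the new plant, none of which peaks at infinity. We repeat Steps 0–2 on that ball.

In either case, every policy now has a finite peak. By the claim, we may shrink so that $\Gamma_A\ne0$ on $\Omega$.

**Step 4: the peak is unique, simple and of order two.** Since $\Gamma_A\neq0$, equation (9) determines $\theta=\omega^2$ as a smooth function of $K$. After shrinking, either $\theta=0$ on $\Omega$ or $\theta>0$ on $\Omega$.

By (8), $\pi\xi^*$ is the same nonzero matrix for every unit vector $w$ in the top singular space, taken over $\mathbb R$ if $\omega=0$. So $w\mapsto\xi$ maps this space injectively into a line. The top singular value is therefore simple.

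Let $f(\theta,K)=\frac12\sigma_{\max}(T(i\sqrt\theta))^2$. This function is analytic near the peak, including at $\theta=0$, because the singular value is even in $\omega$. Identity (9) holds for $\nabla_Kf(\theta,K)$ at all nearby $\theta\ge0$. Differentiating it in $\theta$, with $\Gamma'=\partial_\theta\nabla_Kf$ at the peak, gives
$$\Lambda_K(\Gamma')=\theta\,\Gamma'_A+\Gamma_A.$$
If $\Gamma'$ were a multiple of $\Gamma$, this identity and (9) would force $\Gamma_A=0$. Hence $\Gamma$ and $\Gamma'$ are linearly independent.

If $\theta=0$ on $\Omega$, the function $K\mapsto\partial_\theta f(0,K)$ has gradient $\Gamma'\ne0$. After shrinking, it does not vanish.

If $\theta>0$ on $\Omega$, differentiate $\partial_\theta f(\theta(K),K)=0$ to get $(\partial_\theta^2f)\nabla\theta=-\Gamma'$. So $\partial^2_\theta f\ne0$, and $K\mapsto(\omega,\gamma)$ is a submersion.

In both cases, the determinant in Lemma B.3 vanishes only at $\pm\omega$, to order exactly two.

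**Step 5: the peak excites the plant.** It remains to verify the condition on $(x,p)$ in Lemma B.3. Put $R=(i\omega I-A)^{-1}$ and $\varepsilon=\gamma^{-2}$, and evaluate each $G_{jk}$ at $i\omega$. Whenever the inverses exist, (3) expresses all plant signals linearly in $(u,\lambda)$:
$$\begin{aligned}
w&=\varepsilon(I-\varepsilon G_{11}^*G_{11})^{-1}(G_{11}^*G_{12}u+G_{21}^*\lambda),& z&=G_{11}w+G_{12}u,\\
x&=R(B_1w+Bu),& p&=R^*(C_1^\top z+C^\top\lambda).
\end{aligned}$$
The coefficients are rational in $(\omega,\varepsilon)$ and do not depend on $K$. At $\varepsilon=0$,
$$x=RBu,\qquad p=R^*(C_1^\top G_{12}u+C^\top\lambda).\tag{10}$$

*Case $\omega=0$.* The real linear map $(u,\lambda)\mapsto(x,p)$ in (10) has rank at least $\operatorname{rank}B+\operatorname{rank}C\ge2$. So the map is defined and has rank at least two for all but finitely many $\gamma$. Since $\nabla J\ne0$, we may shrink to avoid the exceptional values.

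Suppose $(x,p)=0$ throughout $\Omega$. Consider the tuples $(K,\gamma,u,\lambda,\xi,\pi)$ obtained from peaks by scaling the signals by a nonzero real number. They form a semialgebraic set of dimension $d+1$. Choosing their entries in turn gives the following upper bounds.

| Entries | Dimension at most | Reason |
|---|---|---|
| $\gamma$ | $1$ | One real parameter |
| $(u,\lambda)$ | $m+r-2$ | Kernel of a map of rank at least two |
| $(\xi,\pi)$ | $2n$ | No constraint used |
| $K$ | $(m+n-1)(r+n-1)$ | By (4), each of $K$ and $K^\top$ is prescribed on a line |

The bounds sum to $d$, a contradiction. So after shrinking, $(x,p)\ne0$.

*Case $\omega>0$.* Consider the following two Hermitian forms in $(u,\lambda)\in\mathbb C^{m+r}$:
$$h_1=|z|^2-\gamma^2|w|^2,\qquad h_2=\operatorname{Im}p^*x.$$
Both extend to $\varepsilon=0$. There $h_1=|G_{12}u|^2$, while $h_2$ contains the cross term $\operatorname{Im}(\lambda^*CR^2Bu)$.

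Our assumptions give $G_{12}\not\equiv0$ and $CR^2B=-G_{22}'\not\equiv0$. So the two forms are linearly independent at $\varepsilon=0$ for some $\omega$. By rationality, they are defined and independent outside a null set of pairs $(\omega,\gamma)$. By the submersion property in Step 4, we may shrink to avoid this set.

The common zeros of two independent Hermitian forms have real codimension at least two. If $h_1$ is semidefinite, its zeros form a proper complex subspace. Otherwise $h_1$ has real rank at least four, so it is an irreducible polynomial, and it does not divide $h_2$.

Suppose $\operatorname{Im}p^*x=0$ throughout $\Omega$. Then $h_1=h_2=0$ at every peak. Equations (4) and (5) also give
$$2i\omega\,\pi^\top\xi=\lambda^\top y-v^\top u,\qquad\operatorname{Im}\pi^*\xi=0.\tag{11}$$
For fixed plant signals, the solutions of (11) with $\xi\neq0$ and $\pi\ne0$ have real dimension at most $4n-3$:

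- If $\operatorname{Re}\xi$ and $\operatorname{Im}\xi$ are independent, (11) imposes three independent real linear conditions on $\pi$.
- If they are dependent and $n\ge2$, then $\xi$ ranges over a set of dimension $n+1$, and $\pi$ satisfies at least two independent real conditions. The total is at most $3n-1\le4n-3$.
- If $n=1$, then $\pi=c/\xi$ for a fixed $c\neq0$, and $\operatorname{Im}(\bar c\,\xi^2)=0$. This leaves one dimension.

Finally, $(y,\xi)$ has independent real and imaginary parts. Otherwise we could scale it to be real, and (4) would make $i\omega\xi$ real, forcing $\xi=0$. The same holds for $(v,\pi)$. So (4) prescribes each of $K$ and $K^\top$ on a real plane, leaving at most $(m+n-2)(r+n-2)$ dimensions for $K$.

The tuples $(K,\omega,\gamma,u,\lambda,\xi,\pi)$ obtained from peaks by nonzero complex scaling form a set of dimension $d+2$. The bounds above limit its dimension to
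$$2+\big(2(m+r)-2\big)+(4n-3)+(m+n-2)(r+n-2)=d+1,$$
a contradiction. So after shrinking, $\operatorname{Im}p^*x\ne0$.

All hypotheses of Lemma B.3 now hold on $\Omega$. Its policies are non-degenerate, contrary to the choice of $\Omega$. ∎
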